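# IMPROVING PROXIES WITHOUT A CERTIFICATE: THE REGRET FRONTIER OF LINEAR MULTI-FIDELITY BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap evaluator that improves with use can replace costly trusted feedback. Regret guarantees for this model assume a *mismatch certificate*, a valid bound on the evaluator's future error that is supplied in advance. We remove this assumption for targets that are linear in $d$ features and determine the cost of doing so. The proxy may evolve jointly across arms, and some arms may never improve. We propose Audited Proxy Elimination (APE), which checks the proxy at randomly chosen precisions, against either trusted feedback or its own later stages. Up to logarithmic factors, every policy is dominated in worst-case regret by one tuning of APE, at all levels of proxy quality simultaneously. With budget $\Lambda$ and query costs $\lambda_L<\lambda_H$, lacking a certificate adds $d^{1/4}\sqrt{\lambda_H\Lambda}$ to the regret, and this term is optimal. Ignoring the proxy costs $d\sqrt{\lambda_H\Lambda}$. A certificate is therefore dispensable precisely when $\lambda_H/\lambda_L=\widetilde O(d^{3/2})$. For arbitrary target classes, we also characterize the trusted cost of best-arm identification with a sufficiently cheap, uncertified proxy.

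## 1 Introduction

Selecting among models or policies requires evaluations, and trusted evaluations are expensive. A *low-fidelity evaluator*, such as a simulator or an LLM judge, approximates the trusted *high-fidelity* source at lower cost. Anonymous (2026) studies evaluators that also become more accurate as they are used; see also Lu et al. (2026). Their algorithm, TACC, is given a *mismatch certificate* that bounds the proxy's cumulative error on each arm.

Such a certificate is difficult to obtain. It describes an evaluator that has not yet been trained, on candidates that have not yet been assessed. If it fails on one arm, the learner may discard the best candidate permanently. Anonymous (2026, Remark B.4 and Section 7) leaves open how to learn the certificate while allocating queries, and how to treat proxies that evolve jointly across arms.

For unrelated arms there is an obstruction: checking the proxy on an arm costs as much as evaluating that arm. Structure changes this. If rewards are linear in $d$ features, learning all of them to accuracy $\varepsilon$ takes about $d^2/\varepsilon^2$ trusted queries in the worst case. Checking a good proposal takes only about $d/\varepsilon^2$.

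An improving proxy allows a further saving. A check needs high precision on very few arms, so the learner can refine the proxy heavily on those arms and let its later stages check its earlier ones. We show that combining the two kinds of check is optimal. The table gives the regret added to the best rate achievable with a certificate, up to logarithmic factors.

| Situation | Additional regret |
|---|---|
| All arms obey a known certificate | $0$ |
| All arms obey an unknown certificate | $d^{1/4}\sqrt{\lambda_H\Lambda}$ |
| All but $s\ge1$ arms obey an unknown certificate | $\sqrt{d\log(1+s)\,\lambda_H\Lambda}$ |

In each case, total regret is also bounded by the trusted-only rate $d\sqrt{\lambda_H\Lambda}$.

**Contributions.**

1. **Certificate-free allocation.** APE verifies the proxy online and requires no bound on its error or rate of improvement (Section 4).
2. **The regret frontier.** Matching upper and lower bounds describe every achievable trade-off between regret under good and bad proxies. They yield the exponent $1/4$ and the cost-ratio threshold $d^{3/2}$ (Section 5).
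3. **Tolerance of permanent errors.** Arms whose proxies never improve enter the bound only through the logarithm of their number. Their identities and number are unknown to the learner (Section 5).
4. **Arbitrary target classes.** A sufficiently cheap improving proxy makes the classical change-of-measure bound for identification attainable at constant confidence, up to logarithms (Section 5).

## 2 Related Work

**Multi-fidelity learning with known and unknown bias.** Multi-fidelity bandits usually assume known bias bounds (Kandasamy et al., 2016; Wang et al., 2023), which Anonymous (2026) allows to decrease with use. Cheung & Lyu (2024) show that biased offline data cannot uniformly help an unstructured bandit without such a bound. Fiegel et al. (2020) adapt to unknown bias for simple regret, and Gupta & Li (2026) certify biased stochastic optimization with trusted gradients. Ao et al. (2026) and Ma et al. (2026) reduce variance using paired proxy and trusted observations. We study cumulative regret without pairing.

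**Misspecified and corrupted linear bandits.** The amplification of bias by $\sqrt d$, and phased elimination under misspecification, are due to Du et al. (2020) and Lattimore et al. (2020). Bogunovic et al. (2021) and He et al. (2022) identify obstacles to adapting to unknown corruption. Rangi et al. (2022) use verified rewards to protect unstructured bandits. Our two-instance trade-off argument follows the pattern of Lattimore (2015).

**Verification and sparse designs.** Goldwasser et al. (2021) show that verifying a hypothesis can be cheaper than learning it, and Christ et al. (2025) verify smooth bandit strategies. Our audit adapts the precision sampling of Andoni et al. (2011). We also use volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023) and the peeling idea from robust coresets (Agarwal et al., 2008). Our contributions are the use of an improving proxy to audit itself and the resulting characterization of achievable regret.

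## 3 Problem Setup

There are finitely many arms $k\in[K]$, with high-fidelity means $\mu_k\in[-1,1]$ and best mean $\mu^\star$. At round $t$ the learner selects an arm $I_t$ and a fidelity $m_t\in\{L,H\}$ and pays $\lambda_{m_t}$, where $0<\lambda_L<\lambda_H$. Policies may randomize and must spend between $\Lambda-\lambda_H$ and $\Lambda$. Performance is measured by the cost-weighted pseudo-regret

$$R(\Lambda):=\sum_t\lambda_{m_t}(\mu^\star-\mu_{I_t}).$$

A high-fidelity query of arm $k$ has mean $\mu_k$, and its $\tau$-th low-fidelity query has mean $\mu_k^{(L)}(\tau)$. Noise is conditionally centered and 1-sub-Gaussian. The low-fidelity mean may depend on the target and on all earlier queries and observations. Deterministic trajectories give the *rested* model of Anonymous (2026).

**Definition 3.1 (Mismatch certificate).** *A certificate is a nondecreasing function $U:\mathbb N\to\mathbb R_+$. Arm $k$ obeys $U$ if, under every policy, almost surely*

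$$\sum_{\tau=1}^n|\mu_k^{(L)}(\tau)-\mu_k|\le U(n)$$

*for every count $n$ that is reached.*

The associated average bound $B(n):=\sup_{n'\ge n}U(n')/n'$ is nonincreasing. Monotonicity of $U$ gives

$$B(n)\le B(n_0)\max\{1,n_0/n\}\qquad\text{for all }n,n_0\ge1.\tag{1}$$

Certificates are used only in the analysis. Except in Theorem 5.6, we make the following assumption.

**Assumption 3.2 (Linear target).** *There are known features $x_k\in\mathbb R^d$ and an unknown $\theta$ with $\mu_k=\langle x_k,\theta\rangle$. Moreover, $d\ge4$ and $\Lambda\ge d^2\lambda_H$.*

Let $T_\Lambda:=\lceil\Lambda/\lambda_L\rceil$ and $n_\Lambda:=\lceil\Lambda/(d\lambda_L)\rceil\le2\Lambda/(d\lambda_L)$. The *improvement cost* of a certificate is

$$Q_U:=\sqrt d\,\Lambda\,B(n_\Lambda).$$

For example, $U(n)=n^{1-r}$ gives $Q_U\asymp d^{1/2+r}\lambda_L^r\Lambda^{1-r}$.

Let $\mathcal M(Q,s)$ contain all instances, with any $K$ and any features, in which all but at most $s$ arms obey a common certificate with $Q_U\le Q$. The remaining arms are *exceptional*, and their proxies are unrestricted. Thus $\mathcal M(0,0)$ consists of instances with exact proxies. The *regret profile* of a policy $\pi$ is

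$$\mathcal R_\pi(Q,s):=\sup_{\nu\in\mathcal M(Q,s)}\mathbb E_\nu R(\Lambda).$$

The letters $c,c_0$ denote positive universal constants, and $c$ may change between statements. The notation $\widetilde O$ hides universal constants and fixed powers of $\log(T_\Lambda/\delta)$. It hides no dependence on $K$.

## 4 Algorithm

APE eliminates arms in phases. In each phase, the proxy proposes values for a few representative arms and an audit decides whether to use them. The algorithm has a confidence level $\delta\in(0,1)$ and one tuning parameter, a *regret allowance* $P>0$. Set

$$\ell:=c_0\log(T_\Lambda/\delta),\qquad \bar U:=\frac{32P}{d\lambda_L},$$

with $c_0$ sufficiently large.

### 4.1 Randomized audits

A *probe* of arm $k$ at precision $w\ge1$ returns an estimate $y_k$. It is *accurate* if $|y_k-\mu_k|\le w^{-1/2}$. We use two kinds.

- A **trusted probe** averages $\lceil2\ell w\rceil$ fresh high-fidelity observations. It is accurate with conditional probability at least $1-2e^{-\ell}$.
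- A **self-probe** raises the arm's low-fidelity count to at least $8\ell w+2\bar U\sqrt w$ and averages all its low-fidelity observations.

An audit receives nonnegative weights $\eta$ with $|\eta|:=\sum_k\eta_k\ge1$, and proposed values $f_k\in[-1,1]$ on their support. Write

$$\|v\|_\eta^2:=\sum_k\eta_kv_k^2,\qquad \bar w:=288|\eta|\bigl(1+\log(18|\eta|)\bigr).$$

The audit runs $\lceil8\ell\rceil$ trials. Each trial draws fresh independent $u_k\sim\mathrm{Unif}(0,1)$ and sets

$$w_k:=18\min\{2\eta_k/u_k,\ |\eta|\},\qquad J:=\{k:w_k\ge1\}.$$

If $\sum_{k\in J}w_k>\bar w$, the trial fails without making queries. Otherwise it probes each $k\in J$ at precision $w_k$, and passes if $|y_k-f_k|\le2w_k^{-1/2}$ for all of them. The audit *accepts* if more than half of its trials pass.

**Lemma 4.1 (Audit guarantee).** *Fix $f$ and $\eta$ before the random draws. With probability at least $1-e^{-\ell}$ over these draws, the following holds. If all probes are accurate, the audit rejects when $\|f-\mu\|_\eta\ge1$ and accepts when $\|f-\mu\|_\eta\le1/17$.*

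### 4.2 Arm and fidelity selection

A *spanner* of a nonempty arm set is a list $D=(k_1,\dots,k_{2d})$ of its arms, with repetitions allowed, such that every arm $k$ of the set satisfies

$$x_k=\sum_{i=1}^{2d}\alpha_{k,i}x_{k_i},\qquad\sum_i\alpha_{k,i}^2\le1.$$

Spanners always exist (Lemma B.1). Values $v_i$ on the list *extend* to estimates $\hat\mu_k:=\sum_i\alpha_{k,i}v_i$. By Cauchy–Schwarz,

$$|\hat\mu_k-\mu_k|^2\le\sum_i(v_i-\mu_{k_i})^2.\tag{2}$$

To avoid exceptional arms, we *peel* the active set into disjoint layers. Layer $D_j$ is a spanner of the active arms outside $D_1,\dots,D_{j-1}$, and is empty if none remain. A random layer among the first $2s$ has no exceptional arm with probability at least $1/2$. The arms in earlier layers can be estimated at high fidelity, at a cost logarithmic in their number.

---

**Algorithm 1** Audited Proxy Elimination (APE)

Start with all arms active, and halt at the first unaffordable query. For $\varepsilon=1,\frac12,\frac14,\dots$, run the following phase.

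1. Peel the active set into $D_1,D_2,\dots$. Audits use trusted probes if $\varepsilon\ge d\lambda_H/P$, and self-probes otherwise.
2. For each *stage* $W=2^i\lambda_Ld^2/\varepsilon^2$, $i=0,1,\dots$, with $W<\lambda_Hd^2/\varepsilon^2$, set $h:=\lfloor W\varepsilon^2/(d\lambda_H)\rfloor$. Draw $\lceil2\ell\rceil$ independent uniform indices from $\{1,\dots,2^h\}$. For each drawn index $j$:
   - Raise the low-fidelity count of each arm in $D_j$ to at least $W/(d\lambda_L)$. Let $f_k$ be its low-fidelity average, clipped to $[-1,1]$.
   - Audit $f$, with $\eta_k$ equal to $\varepsilon^{-2}$ times the multiplicity of $k$ in $D_j$. An empty layer is accepted immediately. On acceptance, go to Step 4.
3. If nothing was accepted, set $j:=1$ and obtain $f$ on $D_1$ from trusted probes at precision $2d/\varepsilon^2$.
4. Extend $f$ from $D_j$ to estimate all active arms outside $D_1,\dots,D_{j-1}$. If $j>1$, average $\lceil2(\ell+h)/\varepsilon^2\rceil$ fresh high-fidelity observations for each entry of $D_1$, and extend these averages to the arms in $D_1,\dots,D_{j-1}$.
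5. Keep the active arms whose estimates are within $2\varepsilon$ of the largest.

---

## 5 Theoretical Results

Define the reference rates

$$R_L:=d\sqrt{\lambda_L\Lambda},\qquad R_H:=d\sqrt{\lambda_H\Lambda},\qquad R_s:=\sqrt{d\log(1+s)\,\lambda_H\Lambda},$$

and the profile

$$\Phi_P(Q,s):=P+R_L+\min\{R_H,Q+R_s\}+\mathbf 1\{s\ge1\text{ or }Q\ge16\sqrt dP\}\min\Bigl\{\Lambda,\frac{d\lambda_H\Lambda}{P}\Bigr\}.\tag{3}$$

**Theorem 5.1 (Regret bound for APE).** *Fix $P>0$. For all $Q,s\ge0$ and every instance in $\mathcal M(Q,s)$, Algorithm 1 satisfies*

$$R(\Lambda)=\widetilde O\bigl(\Phi_P(Q,s)\bigr)$$

*with probability at least $1-\delta$. With $\delta=1/T_\Lambda$, the same bound holds in expectation.*

The last term in (3) reflects the reach of the two audits. Self-audits protect the learner when $s=0$ and $Q<16\sqrt dP$. Trusted audits protect it against every proxy, but the allowance pays for them only down to accuracy $d\lambda_H/P$. The two ranges meet when $\sqrt dP\asymp d\lambda_H\Lambda/P$. Accordingly, let

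$$P_\star:=d^{1/4}\sqrt{\lambda_H\Lambda},\qquad R_{\rm cert}(Q):=R_L+\min\{R_H,Q\}.$$

**Corollary 5.2 (Three tunings).**

*(a) If $Q$ is known, $P=R_{\rm cert}(Q)$ gives regret $\widetilde O(R_{\rm cert}(Q))$ on $\mathcal M(Q,0)$.*

*(b) The choice $P=P_\star$ gives regret $\widetilde O(R_{\rm cert}(Q)+P_\star)$ on $\mathcal M(Q,0)$, simultaneously for all $Q$.*

*(c) The choice $P=\sqrt{d\lambda_H\Lambda}$ gives regret $\widetilde O(R_L+\min\{R_H,Q+R_s\})$ on $\mathcal M(Q,s)$, simultaneously for all $Q$ and all $s\ge1$.*

Proofs are given in Appendix B.2.

**Remark 5.3 (Comparison with certificate-based rules).** TACC's guarantee requires a valid certificate for every arm. Part (c) requires no such input and holds for the best choice of which arms to regard as exceptional. The number of these arms may be as large as $\exp(d^a)$, for any fixed $a<1$, while $R_s$ remains polynomially smaller than $R_H$.

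**Lower bound.** No policy has a substantially better profile than (3).

**Theorem 5.4 (The frontier is tight).** *Let $\pi$ be any policy, and set $P:=\mathcal R_\pi(0,0)$. Then $P>0$ and, for all $Q,s\ge0$,*

$$\mathcal R_\pi(Q,s)\ge\frac{c}{\sqrt{\log T_\Lambda}}\,\Phi_P(Q,s).$$

Thus APE with allowance $\mathcal R_\pi(0,0)$ matches or improves on $\pi$ on every class at once, up to logarithms. The rates in Corollary 5.2(a) and (c) are minimax optimal even among policies that know $Q$ and $s$. Once a single unidentified arm may violate the certificate, knowing the certificate has no polynomial value.

**Corollary 5.5 (Price of a certificate).** *Suppose that, for some $\kappa\ge1$ and $Z\ge0$, a policy satisfies $\mathcal R_\pi(Q,0)\le\kappa(R_{\rm cert}(Q)+Z)$ for all $Q$. Then*

$$R_L+Z\ge c\,\kappa^{-2}\,d^{1/4}\sqrt{\lambda_H\Lambda}.$$

Together with Corollary 5.2(b), this shows that one policy can attain $\widetilde O(R_{\rm cert}(Q))$ for all $Q$ if and only if $\lambda_H/\lambda_L=\widetilde O(d^{3/2})$.

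Proofs are given in Appendix B.3. The lower bound for $\min\{R_H,Q\}$ uses a jointly evolving proxy. All other lower bounds, including Corollary 5.5, use rested proxies.

**Arbitrary target classes.** We now drop Assumption 3.2 and the fixed budget. Let $\mathcal F\subseteq[-1,1]^K$ be any known class of targets. Each $g\in\mathcal F$ has an answer $a(g)$, such as its best arm. A procedure is *$\delta$-sound* if, for every target in $\mathcal F$ and every proxy, it returns a wrong answer with probability at most $\delta$. Define

$$V(\mu):=\inf\bigl\{|\eta|:\eta\ge0,\ \|g-\mu\|_\eta>1\text{ for all }g\in\mathcal F\text{ with }a(g)\ne a(\mu)\bigr\}.$$

This is half the Gaussian characteristic time of Garivier & Kaufmann (2016).

**Theorem 5.6 (Trusted cost of identification).** *Let $\delta\le1/4$ and $v:=1+V(\mu)<\infty$.*

*(a) There is a $\delta$-sound procedure, given only $\mathcal F$, $a$, $\delta$ and the costs, with the following property. Suppose all arms obey some certificate, and let $n^\star$ be any integer with*

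$$B(n^\star)+\sqrt{2\log(4K/\delta)/n^\star}\le\frac1{50\sqrt v}.$$

*Put $\mathsf C:=\lambda_Hv+\lambda_LKn^\star$. With probability at least $1-\delta$, the procedure returns $a(\mu)$ at total cost at most $\mathsf C\cdot\operatorname{polylog}(\mathsf C/(\lambda_H\delta))$.*

*(b) Let the noise be standard Gaussian and the proxy arbitrary. If a $\delta$-sound procedure returns $a(\mu)$ within $N$ trusted queries with probability at least $1-\delta$, then $N\ge2V(\mu)\operatorname{kl}(1-\delta,\delta)$.*

The bounds match up to logarithms whenever $\lambda_LKn^\star\le\lambda_Hv$. For unrelated arms with $\mu^\star<1$, we have $V(\mu)\ge\sum_{k:\mu_k<\mu^\star}(\mu^\star-\mu_k)^{-2}$, which is the obstruction described in Section 1. In structured classes, trusted-only identification can cost much more than $V(\mu)$ (Chen et al., 2017). The theorem shows that this excess can be moved entirely to an uncertified proxy. The proof is given in Appendix B.4.

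## 6 Conclusion

An improving proxy can be used safely without knowing how it improves. For linear targets, trusted audits and self-audits together attain the entire regret frontier, up to logarithmic factors. These bounds are worst-case over action sets. We do not claim that the improvement term is tight for rested proxies, or that the low-fidelity term in Theorem 5.6 is optimal. Efficient implementation for implicitly described action sets and empirical evaluation remain future work.

## A Notation

| Symbol | Meaning |
|---|---|
| $U,\ B,\ Q_U$ | Certificate, average mismatch bound, improvement cost |
| $T_\Lambda,\ n_\Lambda$ | $\lceil\Lambda/\lambda_L\rceil$ and $\lceil\Lambda/(d\lambda_L)\rceil$ |
| $s$ | Bound on the number of exceptional arms |
| $P,\ \bar U$ | Regret allowance; cumulative mismatch tolerated by self-probes |
| $\eta,\ w_k,\ \bar w$ | Audit weights, probe precisions, cap on total precision |
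| $\varepsilon,\ W,\ D_j$ | Phase accuracy, stage budget, layer |

## B Proofs

### B.1 Audits and spanners

**Proof of Lemma 4.1.** Put $e_k:=|f_k-\mu_k|\le2$.

Suppose $\|e\|_\eta\ge1$. Call a trial *favorable* if $w_ke_k^2>9$ for some $k$. Such an arm lies in $J$, and an accurate probe of it gives $|y_k-f_k|>2w_k^{-1/2}$. A favorable trial with accurate probes therefore fails.

Let $S:=\{k:e_k^2>1/(2|\eta|)\}$. Then $\sum_{k\in S}\eta_ke_k^2\ge1/2$. For $k\in S$, we have $w_ke_k^2>9$ exactly when $u_k<4\eta_ke_k^2$. Hence a trial is unfavorable with probability at most

$$\prod_{k\in S}(1-4\eta_ke_k^2)_+\le\exp(-2)<1/4.$$

Suppose instead that $\|e\|_\eta\le1/17$. Now call a trial favorable if $\sum_{k\in J}w_k\le\bar w$ and $w_ke_k^2\le1$ for all $k$. Such a trial passes when its probes are accurate. Since $\Pr(w_k\ge t)\le36\eta_k/t$ and $w_k\le18|\eta|$,

$$\mathbb E\sum_{k\in J}w_k\le\sum_k\Bigl(36\eta_k+\int_1^{18|\eta|}\frac{36\eta_k}{t}\,dt\Bigr)=\frac{\bar w}{8}.$$

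By Markov's inequality, the first condition fails with probability at most $1/8$. The second fails with probability at most $36\|e\|_\eta^2<1/8$.

In both cases, trials are independently favorable with probability at least $3/4$. By Hoeffding's inequality, more than half are favorable with probability at least $1-e^{-\ell}$. ∎

The next lemma is the determinant argument of Bhaskara et al. (2023), included for completeness.

**Lemma B.1.** *Every nonempty finite arm set has a spanner.*

*Proof.* The claim is trivial if all features vanish. Otherwise, work in their span and choose a list of $2d$ arms maximizing $\det G$, where $G:=\sum_ix_{k_i}x_{k_i}^\top$. For a feature vector $x$ of the set, define

$$\alpha_i:=x_{k_i}^\top G^{-1}x,\qquad\tau:=x^\top G^{-1}x,\qquad\tau_i:=x_{k_i}^\top G^{-1}x_{k_i}.$$

Then $x=\sum_i\alpha_ix_{k_i}$ and $\sum_i\alpha_i^2=\tau$. Since $\sum_i\tau_i\le d$, some $i$ has $\tau_i\le1/2$. Replacing that entry by $x$ multiplies the determinant by $(1+\tau)(1-\tau_i)+\alpha_i^2$. This factor is at most $1$, so $\tau\le1$. ∎

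### B.2 Upper-bound proofs

Fix an instance in $\mathcal M(Q,s)$ and a corresponding certificate, so that $B(n_\Lambda)\le Q/(\sqrt d\Lambda)$. We analyze only phases with $\varepsilon\ge R_L/\Lambda$. There are $O(\ell)$ such phases, each with $O(\ell)$ stages.

**Lemma B.2 (Good event).** *With probability at least $1-\delta$, the following hold throughout these phases.*

1. *The average noise in the first $n$ low-fidelity observations of any arm has magnitude at most $\sqrt{2\ell/n}$, for every count $n$ reached.*
2. *All trusted probes are accurate, and the event of Lemma 4.1 holds for every audit.*
3. *All estimates of arms in $D_1,\dots,D_{j-1}$ in Step 4 have error at most $\varepsilon$.*
4. *Every stage with $2^h\ge2s$ draws a layer containing no exceptional arm.*

*Proof.* For item 1, number the arms in order of their first low-fidelity query. For fixed $i,n\le T_\Lambda$, the first $n$ queries of the $i$-th arm are selected predictably. The sub-Gaussian martingale bound gives failure probability at most $2e^{-\ell}$, and there are at most $T_\Lambda^2$ such pairs.

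For item 2, there are at most $T_\Lambda$ trusted probes and $O(\ell^3)$ audits. Each proposal is fixed before its audit's draws.

For item 3, each estimate is conditionally sub-Gaussian with variance parameter at most $\varepsilon^2/(2(\ell+h))$, because $\sum_i\alpha_{k,i}^2\le1$. There are at most $2d\,2^h$ estimates, so the failure probability per phase is at most $4de^{-\ell}$.

For item 4, the layers are disjoint, so at most $s$ of them contain an exceptional arm. The failure probability per stage is at most $2^{-2\ell}$.

The total is $O(T_\Lambda^2+d\ell+\ell^3)e^{-\ell}$. Since $T_\Lambda\ge d^2\ge16$, this is at most $\delta$ for sufficiently large $c_0$. ∎

We work on this event from now on. Call a phase *protected* if either

$$\varepsilon\ge d\lambda_H/P,\tag{4}$$

or

$$s=0,\qquad Q<16\sqrt dP,\qquad\varepsilon\ge50Q/\Lambda.\tag{5}$$

**Lemma B.3 (Validity).** *In a protected phase, all probes are accurate and every estimate used in Step 5 has error at most $\varepsilon$.*

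*Proof.* Under (4), all probes are trusted. Under (5), we have $n_\Lambda B(n_\Lambda)\le\bar U$. Consider a self-probe at precision $w$ that averages $n\ge8\ell w+2\bar U\sqrt w$ observations. Its noise is at most $\frac12w^{-1/2}$. By (1), its bias is at most $\max\{B(n_\Lambda),\bar U/n\}$, and $\bar U/n\le\frac12w^{-1/2}$. Since $w\le18|\eta|=36d/\varepsilon^2$,

$$B(n_\Lambda)\le\frac{\varepsilon}{50\sqrt d}\le\tfrac12w^{-1/2}.$$

The probe is therefore accurate.

By Lemma 4.1, an accepted proposal satisfies $\sum_i(f_{k_i}-\mu_{k_i})^2\le\varepsilon^2$. The values obtained in Step 3 satisfy the same inequality. The claim follows from (2) and item 3 of Lemma B.2. ∎

**Lemma B.4 (Phase cost).** *Every phase under consideration costs at most*

$$\widetilde O\Bigl(\frac P\varepsilon+\frac{R_H^2}{\Lambda\varepsilon^2}\Bigr).\tag{6}$$

*A protected phase with $\varepsilon\ge50Q/\Lambda$ also costs at most*

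$$\widetilde O\Bigl(\frac{P+Q}\varepsilon+\frac{R_L^2+R_s^2}{\Lambda\varepsilon^2}\Bigr).\tag{7}$$

*Proof.* Here $\bar w=\widetilde O(d/\varepsilon^2)$. A trusted audit costs $\widetilde O(\lambda_Hd/\varepsilon^2)$, which is $\widetilde O(P/\varepsilon)$ in the phases where it is used. A self-audit trial probes at most $2d$ arms, so by Cauchy–Schwarz it costs at most

$$\lambda_L\sum_{k\in J}\bigl(9\ell w_k+2\bar U\sqrt{w_k}\bigr)\le\lambda_L\bigl(9\ell\bar w+2\bar U\sqrt{2d\bar w}\bigr)=\widetilde O\Bigl(\frac{\lambda_Ld}{\varepsilon^2}+\frac P\varepsilon\Bigr).$$

A proposal costs at most $4W$. Step 4 makes queries only if $h\ge1$, and then costs $\widetilde O(\lambda_Hdh/\varepsilon^2)=\widetilde O(W)$. Hence a stage, including any ensuing Step 4, costs $\widetilde O(W+P/\varepsilon)$. Step 3 costs $\widetilde O(\lambda_Hd^2/\varepsilon^2)$. Summing over stages proves (6).

For (7), let $h_s=O(\log(1+s))$ be the least nonnegative integer with $2^{h_s}\ge2s$, and put

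$$W^\star:=\frac{5000\,\ell\lambda_Ld^2}{\varepsilon^2}+\frac{\lambda_Hdh_s}{\varepsilon^2}+\frac{100Q}{\varepsilon}.$$

A stage with $W\ge W^\star$ has $h\ge h_s$, so it draws a layer with no exceptional arm. If that layer is reached, each of its arms receives a count

$$n\ge\frac{W}{d\lambda_L}\ge\max\Bigl\{\frac{5000\,\ell d}{\varepsilon^2},\ \frac{50Qn_\Lambda}{\varepsilon\Lambda}\Bigr\}.$$

By Lemma B.2 and (1), its noise and bias are each at most $\varepsilon/(50\sqrt d)$. Clipping cannot increase the error. Thus $\|f-\mu\|_\eta\le\sqrt2/25<1/17$, and the audit accepts because its probes are accurate.

The phase therefore ends no later than the first stage with $W\ge W^\star$, and that stage has $W\le2W^\star$. If no such stage exists, then $\lambda_Hd^2/\varepsilon^2\le2W^\star$.In both cases the cost is $\widetilde O(W^\star+P/\varepsilon)$, which is (7). ∎

**Proof of Theorem 5.1.** Let $\varepsilon_0\ge R_L/\Lambda$ be such that all phases with $\varepsilon\ge\varepsilon_0$ are protected. By Lemma B.3 and induction, an optimal arm survives each of these phases, and its survivors have gap at most $4\varepsilon$. Arms queried in these phases thus have gap at most $8\varepsilon$. Active sets only shrink, so all later queries have gap at most $8\varepsilon_0$. Therefore

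$$R(\Lambda)\le8\varepsilon_0\Lambda+\sum_{\varepsilon\ge\varepsilon_0}8\varepsilon\cdot(\text{cost of phase }\varepsilon).$$

We apply this with three cutoffs.

- Taking $\varepsilon_0=\max\{d\lambda_H/P,\ R_H/\Lambda\}$ and using (6) gives $\widetilde O(P+R_H+d\lambda_H\Lambda/P)$.
- Taking $\varepsilon_0=\max\{d\lambda_H/P,\ (50Q+R_L+R_s)/\Lambda\}$ and using (7) gives $\widetilde O(P+R_L+Q+R_s+d\lambda_H\Lambda/P)$.
- If $s=0$ and $Q<16\sqrt dP$, taking $\varepsilon_0=(50Q+R_L)/\Lambda$ and using (7) gives $\widetilde O(P+R_L+Q)$.

When the indicator in (3) equals one, the first two bounds and $R(\Lambda)\le2\Lambda$ prove the claim. When it equals zero and $Q\le R_H$, use the third bound. In the remaining case, $R_H<Q<16\sqrt dP$ implies $d\lambda_H\Lambda/P\le256P$, so the first bound suffices.

For $\delta=1/T_\Lambda$, the failure event contributes at most $2\lambda_L\le R_L$ to expected regret. ∎

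**Proof of Corollary 5.2.** In (a), the indicator vanishes if $Q\le R_H$. Otherwise $P\ge R_H$, and $d\lambda_H\Lambda/P\le R_H$. In (b), whenever the indicator equals one,

$$d\lambda_H\Lambda/P_\star=\sqrt dP_\star\le\min\{Q,R_H\}.$$

In (c), $P=d\lambda_H\Lambda/P\le\min\{R_H,2R_s\}$. Substituting into (3) gives each claim. ∎

### B.3 Lower-bound constructions and proofs

All noise in this subsection is standard Gaussian. Every policy spends at least $\Lambda-\lambda_H\ge15\Lambda/16$.

The first construction combines a Gaussian prior (Rusmevichientong & Tsitsiklis, 2010) with a masked initial segment (Anonymous, 2026). During that segment, the proxy repeats what the learner already knows.

**Proposition B.5 (Known certificate).** *Every policy has $\mathcal R_\pi(0,0)\ge cR_L$. Moreover, if $U(n)/n$ is nonincreasing, there is an instance whose arms all obey $U$ and on which*

$$\mathbb ER(\Lambda)\ge\frac{c\min\{R_H,Q_U\}}{\sqrt{\log T_\Lambda}}.$$

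*Proof.* We begin with the second claim and may assume $Q_U>0$. Take features $\{\pm d^{-1/2}\}^d$ and set

$$M:=200n_\Lambda,\qquad b:=\frac{B(n_\Lambda)}{200},\qquad\sigma^2:=\min\Bigl\{\frac{d\lambda_H}{200\Lambda},\ \frac{b^2}{2\log(400T_\Lambda)}\Bigr\}.$$

Draw $\theta\sim N(0,\sigma^2I)$. Call the first $M$ low-fidelity queries of each arm *masked*. All other queries have the true mean. Summing over unmasked queries through round $t$, with features $x$ and observations $y$, define

$$G_t:=\sum xx^\top,\qquad\bar\theta_t:=(\sigma^{-2}I+G_t)^{-1}\sum xy.$$

Consider first an auxiliary experiment in which a masked query at round $t$ has mean $\langle x_{I_t},\bar\theta_{t-1}\rangle$. Its conditional likelihood does not depend on $\theta$. The posterior is therefore Gaussian, with mean $\bar\theta_t$ and covariance $(\sigma^{-2}I+G_t)^{-1}$.

At termination, the high-fidelity part of $G_t$ has trace at most $\Lambda/\lambda_H$. Its low-fidelity part has rank at most $\Lambda/(\lambda_LM)\le d/200$. By Weyl's inequalities, the eigenvalues $\gamma_i$ of the final matrix satisfy

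$$\sum_i\frac{\sigma^2\gamma_i}{1+\sigma^2\gamma_i}\le\frac d{200}+\frac{\sigma^2\Lambda}{\lambda_H}\le\frac d{100}.\tag{8}$$

The law of total variance gives $\mathbb E\|\bar\theta_{\rm end}\|^2\le\sigma^2d/100$. Since $\bar\theta_t$ is a martingale and the features have unit norm, Doob's inequality gives

$$\mathbb E\sum_t\lambda_{m_t}\mu_{I_t}=\mathbb E\sum_t\lambda_{m_t}\langle x_{I_t},\bar\theta_{t-1}\rangle\le\Lambda\,\mathbb E\max_t\|\bar\theta_t\|\le0.2\,\sigma\sqrt d\,\Lambda.$$

Also, $\mu^\star=\|\theta\|_1/\sqrt d\ge0$ has mean $\sigma\sqrt{2d/\pi}$. The auxiliary expected regret is thus at least $0.5\,\sigma\sqrt d\,\Lambda$.

Given the learner's history, each masked mismatch is centered Gaussian with variance at most $\sigma^2$. The probability that one exceeds $b$ in magnitude is at most $2T_\Lambda e^{-b^2/(2\sigma^2)}\le1/200$. Furthermore, $\Pr(\|\theta\|>1)\le\sigma^2d\le1/200$. Since $R(\Lambda)\le2\Lambda\|\theta\|$, Cauchy–Schwarz bounds the contribution of these two events by $0.2\,\sigma\sqrt d\,\Lambda$.

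For each $\|\theta\|\le1$, obtain an admissible instance by clipping the masked means of arm $k$ to $[\mu_k-b,\mu_k+b]$. Its cumulative mismatch is at most $b\min\{n,M\}$. For $n\le n_\Lambda$, this is at most $nB(n_\Lambda)\le U(n)$. For larger $n$, it is at most $bM=U(n_\Lambda)\le U(n)$.

Under a common noise sequence, the clipped and auxiliary experiments agree outside the two events above. Regret is nonnegative, so some admissible instance has expected regret at least $0.3\,\sigma\sqrt d\,\Lambda$. This proves the second claim.

For the first claim, repeat the argument with no masked queries and $\sigma^2=d\lambda_L/(200\Lambda)$. The left side of (8) is then at most $\sigma^2\Lambda/\lambda_L\le d/100$. ∎

The next construction is a multitask bandit, as in Cohen et al. (2017).

**Proposition B.6 (Exceptional arms).** *For $s\ge1$, every policy satisfies*

$$\mathcal R_\pi(0,s)\ge\frac{c\min\{R_H,R_s\}}{\sqrt{\log d}}.$$

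*Proof.* Set

$$m:=\max\Bigl\{1,\min\Bigl\{\Bigl\lfloor\frac d2\Bigr\rfloor,\Bigl\lfloor\frac{\log s}{\log d}\Bigr\rfloor\Bigr\}\Bigr\},\qquad q:=\Bigl\lfloor\frac dm\Bigr\rfloor\ge2,\qquad\alpha:=\frac15\sqrt{\frac{q\lambda_H}{\Lambda}}.$$

Arms are tuples $a\in[q]^m$. For a hidden $z\in[q]^m$, their means are $\alpha\sum_i\mathbf 1\{a_i=z_i\}\in[0,1]$. These are linear in $mq\le d$ features.

The proxy is identically zero. If $m=1$, it is wrong on one arm. Otherwise there are only $q^m\le s$ arms in total. Every instance therefore belongs to $\mathcal M(0,s)$.

Let $\phi_{i,j}$ be the fraction of $\Lambda$ spent on arms with $a_i=j$. Fix $i$ and all coordinates of $z$ other than $z_i$. Let $\Pr_0$ be the law obtained by deleting term $i$ from the reward. Then

$$\mathrm{KL}(\Pr\nolimits_0\,\|\,\Pr\nolimits_z)\le\frac{\alpha^2\Lambda}{2\lambda_H}\,\mathbb E_0\phi_{i,z_i}.$$

Pinsker's and Jensen's inequalities give

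$$\frac1q\sum_{z_i}\mathbb E_z\phi_{i,z_i}\le\frac1q+\frac\alpha2\sqrt{\frac{\Lambda}{q\lambda_H}}\le0.6.$$

Averaged over $z$, the regret is at least

$$(15/16-0.6)\,m\alpha\Lambda\ge c\sqrt{md\lambda_H\Lambda}.$$

Finally, $m\ge c\min\{d,\log(1+s)\}/\log d$. ∎

**Proposition B.7 (Cost of performing well on exact proxies).** *Let $P=\mathcal R_\pi(0,0)$. If $s\ge1$ or $Q\ge16\sqrt dP$, then*

$$\mathcal R_\pi(Q,s)\ge\frac1{600}\min\Bigl\{\Lambda,\frac{d\lambda_H\Lambda}P\Bigr\}.$$

*Proof.* Use the $d$ coordinate vectors as features, and set

$$\Delta:=\frac1{128}\min\Bigl\{1,\frac{d\lambda_H}P\Bigr\},\qquad C:=\frac{8P}{d\Delta}.$$

In instance $\nu_0$, arm 1 has mean $\Delta$, all other arms have mean zero, and the proxy is exact. Let $C_k$ be the cost spent on arm $k$. Since $\Delta\sum_{k\ge2}\mathbb E_0C_k\le P$, some $k\ge2$ has $\mathbb E_0C_k\le2P/(d\Delta)$. For that arm, $\Pr_0(C_k\le C)\ge3/4$.

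Obtain $\nu_k$ by raising this arm's mean to $2\Delta$. Its proxy stays at zero for $\lfloor C/\lambda_L\rfloor$ queries and is exact afterward. Clearly $\nu_k\in\mathcal M(0,1)$. All its arms also obey the constant certificate $U\equiv16P/(d\lambda_L)$, so $\nu_k\in\mathcal M(16\sqrt dP,0)$.

Stop the transcript when a query that would make $C_k>C$ is selected, before its observation is revealed. Up to that point, only high-fidelity observations of arm $k$ distinguish the instances. The stopped divergence is at most

$$2\Delta^2C/\lambda_H\le1/8.$$

Pinsker's inequality gives $\Pr_k(C_k\le C)\ge1/2$. Every other arm has gap at least $\Delta$ under $\nu_k$, so

$$\mathbb E_kR(\Lambda)\ge\frac\Delta2\Bigl(\frac{15\Lambda}{16}-C\Bigr)\ge\frac1{300}\min\Bigl\{\Lambda,\frac{d\lambda_H\Lambda}P\Bigr\}-P.$$

Adding $\mathcal R_\pi(Q,s)\ge P$ and dividing by two proves the claim. ∎

**Proof of Theorem 5.4.** The classes are nested, so $\mathcal R_\pi(Q,s)\ge P\ge cR_L$. Apply Proposition B.5 with $U(n)=nQ/(\sqrt d\Lambda)$, and apply Propositions B.6 and B.7 when their conditions hold. Since

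$$\min\{R_H,Q+R_s\}\le\min\{R_H,Q\}+\min\{R_H,R_s\}$$

and $d\le T_\Lambda$, each term of (3) is $O(\sqrt{\log T_\Lambda})\,\mathcal R_\pi(Q,s)$. ∎

**Proof of Corollary 5.5.** Write $X:=R_L+Z$ and $P:=\mathcal R_\pi(0,0)\le\kappa X$. Proposition B.7 at $Q=16\sqrt dP$ gives

$$\frac1{600}\min\Bigl\{\Lambda,\frac{d\lambda_H\Lambda}{\kappa X}\Bigr\}\le\kappa(X+16\sqrt dP)\le17\kappa^2\sqrt d\,X.$$

Hence $X\ge c\kappa^{-2}\min\{\Lambda/\sqrt d,\ P_\star\}$. Assumption 3.2 implies $\Lambda/\sqrt d\ge P_\star$. ∎

### B.4 Arbitrary target classes

**Proof of Theorem 5.6(a).** Say that $\eta$ *decides at* $f$ if all $g\in\mathcal F$ with $\|g-f\|_\eta\le1$ have the same answer. Scaling $\eta$ upward preserves this property. In round $i=1,2,\dots$, the procedure acts as follows.

1. Raise every low-fidelity count to $n_i:=\lfloor2^i\lambda_H/(K\lambda_L)\rfloor$, and let $f$ be the vector of clipped averages. Skip the round if $n_i=0$.
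2. Find the least $m\in\{1,2,4,\dots,2^i\}$ for which some $\eta$ with $|\eta|=m$ decides at $f$. If there is none, go to the next round.
3. Audit $f$ with these weights and trusted probes, using $\ell_i:=c_0(i+\log(1/\delta))$ in place of $\ell$. On acceptance, return the common answer, or an arbitrary answer if no $g$ qualifies.

The audit in round $i$ makes at most $\lceil8\ell_i\rceil\bar w=O(\ell_i\,i\,2^i)$ probes. For large $c_0$, a union bound over rounds shows that, with probability at least $1-\delta/2$, all probes are accurate and all events of Lemma 4.1 hold. Acceptance then implies $\|\mu-f\|_\eta<1$, so the returned answer is $a(\mu)$. This proves soundness for every proxy.

Let $i^\star$ be the first round with $2^{i^\star}\ge8v$ and $n_{i^\star}\ge n^\star$. Outside a further event of probability $\delta/2$, if this round is reached, its proposal satisfies

$$\|f-\mu\|_\infty\le\frac1{50\sqrt v}.$$

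Choose $\eta^\star$ feasible in the definition of $V(\mu)$ with $|\eta^\star|=v$. If $\|g-f\|_{4\eta^\star}\le1$, then

$$\|g-\mu\|_{\eta^\star}\le\tfrac12+\tfrac1{50}<1,$$

so $a(g)=a(\mu)$. Thus $4\eta^\star$ decides at $f$, and Step 2 selects weights with $|\eta|\le8v$. Consequently $\|f-\mu\|_\eta\le\sqrt8/50<1/17$, and the audit accepts.

Round $i$ costs $O(\lambda_H2^i\,i\,\ell_i^2)$, and $\lambda_H2^{i^\star}=O(\mathsf C)$. Summing over $i\le i^\star$ proves the cost bound. ∎

**Proof of Theorem 5.6(b).** We use the standard change of measure (Garivier & Kaufmann, 2016). Truncate the procedure before it exceeds $N$ trusted queries; this preserves soundness. Let $\eta_k$ be its expected number of trusted queries of arm $k$ under $\mu$, so that $|\eta|\le N$.

For $g\in\mathcal F$ with $a(g)\ne a(\mu)$, replace the target by $g$ and keep the rule that maps histories to low-fidelity means. Only trusted observations change. The divergence between the two laws, at any finite horizon, is therefore at most $\frac12\|g-\mu\|_\eta^2$.

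The answer $a(\mu)$ is returned with probability at least $1-\delta$ under $\mu$, and at most $\delta$ under $g$. Applying data processing and letting the horizon grow gives

$$\|g-\mu\|_\eta^2\ge2\operatorname{kl}(1-\delta,\delta).$$

This holds for every such $g$. Rescaling $\eta$ in the definition of $V(\mu)$ yields $N\ge2V(\mu)\operatorname{kl}(1-\delta,\delta)$. ∎
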